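\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\PFA}{\mathrm{PFA}}
\newcommand{\ADD}{\mathrm{ADD}}

\begin{document}

\title{A Short Proof of Asymptotic Optimality for Multi-Sensor Detection of a Change Propagating in Unknown Order}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A change monitored by a sensor network may reach the sensors one after another, in an order that is not known in advance. For a Bayesian model of this situation, Kurt and Wang proposed a multichart test and derived its first-order asymptotic optimality from the renewal-theoretic analysis of Raghavan and Veeravalli, assuming that the Kullback-Leibler (K-L) distance between the post- and pre-change densities is finite and large enough. This paper gives a short, self-contained proof that works only with expectations. The lower bound on the delay follows from Jensen's inequality after conditioning on all change-points. The upper bound follows from one coordinate of the test statistic, which dominates a random walk whatever order the test assumes. The proof covers the centralized and decentralized settings and needs only a finite K-L distance. It also gives the asymptotic optimality of the uniform-prior test, which Kurt and Wang left open. Further, it is shown that the original multichart threshold can violate the false alarm constraint, and that adding a constant restores the constraint without changing the first-order delay.
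\end{abstract}

\section{Introduction} \label{sec:intro}

A crack in a structure, a leaking pollutant, or an infection affects some locations earlier than others. Each sensor watching for such an event therefore has its own change-point, and the order of these change-points is often unknown.

In Bayesian sequential change detection \cite{Shiryaev63}, one seeks the smallest average detection delay (ADD) among stopping rules whose probability of false alarm (PFA) is at most $\alpha$. For a propagating change the exact solution is hard to compute. One looks instead for a simple rule that is first-order asymptotically optimal, meaning that the ratio of its delay to the smallest possible delay tends to one as $\alpha \to 0$.

\subsection{Literature Survey on Asymptotic Optimality}

The standard method of proof is due to Lai \cite{Lai98} and Tartakovsky and Veeravalli \cite{TV05}, and is refined in \cite{Tartakovsky17}. For the lower bound, a change of measure is combined with a tail estimate for the running maximum of the log-likelihood ratio (LLR). For the upper bound, one term of the Shiryaev statistic is retained, and for dependent data a rate of convergence is required of the normalized LLR. In \cite{Dayanik13}, hidden Markov models are treated under almost sure convergence and uniform integrability conditions. In \cite{Halme21}, the standard method is applied to an event that spreads through space at a constant speed.

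In \cite{Raghavan10}, Raghavan and Veeravalli consider random propagation delays with a known order of the sensors. They prove asymptotic optimality of a threshold test under a condition on the Kullback-Leibler (K-L) distance, and leave the general case open. Their proof uses renewal theory and occupies Sections V--VII of that paper together with appendices. In \cite{Kurt17}, Kurt and Wang handle an unknown order by running this test for every order in parallel. Their main theorem \cite[Proposition 5]{Kurt17}, with its decentralized version \cite[Corollary 1]{Kurt17}, states that the resulting multichart test is asymptotically optimal. Both delay bounds in its proof are imported from \cite[Proposition 4 and Theorem 3]{Raghavan10}, and the K-L condition comes with them.

\subsection{Contributions}

We prove the theorem of \cite{Kurt17} from first principles, using two observations.
\begin{enumerate}
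\item Given all the change-points, the LLR has independent increments, and none has a larger mean than an increment after the last change. Jensen's inequality then bounds the mean of every stopping rule from below.
\item Once every sensor has changed, the order is irrelevant. From that time on, the logarithm of the last coordinate of the test statistic dominates a random walk with the optimal drift, even if the test assumes a wrong order.
\end{enumerate}
The intermediate stages of the propagation thus never have to be analyzed. The proof uses no tail estimate, law of large numbers, or renewal theorem, and no result of \cite{Kurt17} or \cite{Raghavan10}. It removes the lower bound on the K-L distance, and it applies unchanged to the uniform-prior test of \cite{Kurt17}. Separately, we correct a false alarm claim made in the proof of \cite[Proposition 5]{Kurt17}.

The tools are classical. Bounding an expected sample size by Jensen's inequality and Wald's identity goes back to Wald \cite{Wald47}. The closest recent result is a non-asymptotic bound of Lo and Bloch \cite{Lo26} for a single change-point under controlled sensing, which, like our Lemma 1, separates the information in the geometric prior from that in the data. Our Lemma 2 adapts the device of retaining one term \cite{TV05,Tartakovsky17} and the truncation familiar from the elementary renewal theorem \cite{Gut09}. Our Lemma 3 is the usual bound for posterior threshold rules (cf.\ \cite[Proposition 4-(b)]{Kurt17}) in martingale form; its independence of the post-change model is noted in \cite{Halme21}.

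\subsection{Organization}

Sec.~\ref{sec:model} describes the model, the tests, and the theorem to be proved. Sec.~\ref{sec:bounds} proves three bounds, and Sec.~\ref{sec:opt} deduces the theorem from them. Sec.~\ref{sec:conc} contains final remarks. The Appendix concerns only the threshold correction and is not needed for the theorem.

\section{System Model and Problem Formulation} \label{sec:model}

There are $L$ sensors with random change-points $\Gamma_1,\dots,\Gamma_L$. Given the change-points, the measurements $z_{k,\ell}$, $k \geq 1$, $1 \leq \ell \leq L$, are independent, and $z_{k,\ell}$ has density $f_0$ if $k<\Gamma_\ell$ and $f_1$ if $k \geq \Gamma_\ell$. Densities are taken with respect to a $\sigma$-finite measure, so probability mass functions (pmfs) are included. We write
\begin{gather} \nonumber
X_{k,\ell} \triangleq \frac{f_1(z_{k,\ell})}{f_0(z_{k,\ell})}, \qquad D \triangleq \int f_1 \log\frac{f_1}{f_0},
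\end{gather}
and assume that the K-L distance $D$ is finite. Let $I_k$ denote all measurements up to time $k$, and let $\PP_\infty$ be the law of the measurements when no sensor ever changes. Since $D<\infty$, we have $f_1=0$ almost everywhere on $\{f_0=0\}$, and so $\EE_\infty[X_{k,\ell}]=1$.

\subsection{Change Propagation Model}

The change visits the sensors in the order of an arbitrary fixed permutation $\Pi=[\pi_1,\dots,\pi_L]$, called the pattern. Denote the first and last change-points by $\Gamma \triangleq \Gamma_{\pi_1}$ and $G \triangleq \Gamma_{\pi_L}$. The time $\Gamma$ and the successive gaps are independent, with
\begin{gather} \nonumber
\PP(\Gamma>k)=(1-\rho)^k, \qquad \PP(\Gamma_{\pi_\ell}-\Gamma_{\pi_{\ell-1}}=k)=\lambda(1-\lambda)^k, \qquad k \geq 0,
\end{gather}
where $\rho\in(0,1)$ and $\lambda\in(0,1]$ (see Remark 1 for the endpoints). In particular, $\EE[\Gamma]=1/\rho$ and $\EE[G]<\infty$. We put
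\begin{gather} \nonumber
d \triangleq |\log(1-\rho)|, \qquad \mu \triangleq LD+d>0.
\end{gather}

\subsection{Detection Schemes}

Let $r_0=\rho$, $r_1=\dots=r_{L-1}=\lambda$, $r_L=0$, and $a_{m,n} \triangleq (1-r_n)\prod_{i=m}^{n-1}r_i$ for $0 \leq m \leq n \leq L$. Then
\begin{gather} \label{eq:a}
a_{0,L}=\rho\lambda^{L-1}, \qquad a_{L,L}=1, \qquad \sum_{n=m}^{L}a_{m,n}=1,
\end{gather}
where the sum telescopes. The tests of \cite{Kurt17} are built from the recursion
\begin{gather} \label{eq:rec}
p_k^n=\frac{\delta_k^n}{1-\rho}\sum_{m=0}^{n}p_{k-1}^m\,a_{m,n}, \qquad n=0,\dots,L,
\end{gather}
started from $p_0^0=1/\rho$ and $p_0^1=\dots=p_0^L=0$, and from the stopping rule
\begin{gather} \label{eq:chart}
\nu(\beta) \triangleq \inf\bigg\{k \geq 1: \log\sum_{n=1}^{L}p_k^n \geq \beta\bigg\}.
\end{gather}
We call \eqref{eq:chart} a \emph{chart} if each $\delta_k^n$ is a nonnegative function of the measurements at time $k$ and
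\begin{gather} \label{eq:delta}
\delta_k^0=1, \qquad \delta_k^L=\prod_{\ell=1}^{L}X_{k,\ell}, \qquad \EE_\infty[\delta_k^n]=1 \ \text{ for all } n.
\end{gather}
Every chart has $p_k^0=1/\rho$ for all $k$.

List the permutations as $\Pi_j=[\pi_{j,1},\dots,\pi_{j,L}]$, $j=1,\dots,L!$. The chart $\nu_j$ for the pattern $\Pi_j$ uses $\delta_{k,j}^n \triangleq \prod_{i=1}^{n}X_{k,\pi_{j,i}}$. The \emph{uniform-prior test} $\nu_{\mathrm u}$ is the chart that uses the average of $\delta_{k,j}^n$ over $j$. Both choices satisfy \eqref{eq:delta}. The \emph{multichart test} is
\begin{gather} \nonumber
\nu_{\min}(\beta) \triangleq \min_{1 \leq j \leq L!}\nu_j(\beta).
\end{gather}

\subsection{Problem Formulation}

A stopping rule $\tau$ is a stopping time with respect to $\{I_k\}$. Define
\begin{gather} \nonumber
\PFA(\tau) \triangleq \PP(\tau<\Gamma), \qquad \ADD(\tau) \triangleq \EE[(\tau-\Gamma)^+], \qquad \Lambda_\alpha \triangleq \{\tau: \PFA(\tau) \leq \alpha\}.
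\end{gather}
The class $\Lambda_\alpha$ includes rules designed with knowledge of $\Pi$. The theorem \cite[Proposition 5]{Kurt17} asserts that if $\beta=\log(1/(\rho\alpha))$ and
\begin{gather} \label{eq:cond}
\log\big(1-\rho+(L-1)(1-\lambda)\big)<D<\infty,
\end{gather}
then, as $\alpha\to0$,
\begin{gather} \label{eq:goal1}
\inf_{\tau\in\Lambda_\alpha}\ADD(\tau) \geq \frac{|\log\alpha|}{\mu}(1+o(1)), \\ \label{eq:goal2}
\EE[\nu_{\min}(\beta)] \leq \frac{|\log(\rho\alpha)|}{\mu}(1+o(1)), \\ \label{eq:goal3}
\frac{\inf_{\tau\in\Lambda_\alpha}\ADD(\tau)}{\EE[\nu_{\min}(\beta)]} \to 1.
\end{gather}
We will prove \eqref{eq:goal1}--\eqref{eq:goal3} without the first inequality in \eqref{eq:cond}. Below, $\sim$ means that the ratio of the two sides tends to one as $\alpha\to0$.

\section{Bounds on the Delay and the False Alarm Probability} \label{sec:bounds}

\subsection{Two Useful Identities}

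Given $\Gamma>k$, the data $I_k$ have the same law as under $\PP_\infty$. Hence every stopping rule satisfies
\begin{gather} \label{eq:pfa}
\PFA(\tau)=\sum_{k \geq 0}\PP(\tau=k,\,\Gamma>k)=\sum_{k \geq 0}e^{-dk}\,\PP_\infty(\tau=k).
\end{gather}

Next, let $\mathcal{G}_k$ be the $\sigma$-field generated by $I_k$ and all the change-points. If $\EE[\tau]<\infty$ and the random variables $\xi_k$ satisfy $\EE[\,|\xi_k| \mid \mathcal{G}_{k-1}] \leq C$ for a constant $C$, then Wald's identity holds:
\begin{gather} \label{eq:wald}
\EE\bigg[\sum_{k=1}^{\tau}\xi_k\bigg]=\EE\bigg[\sum_{k=1}^{\tau}\EE[\xi_k \mid \mathcal{G}_{k-1}]\bigg].
\end{gather}
Indeed, $\{\tau \geq k\}\in\mathcal{G}_{k-1}$, so $\sum_k\EE[\,|\xi_k|\,\II(\tau \geq k)] \leq C\,\EE[\tau]$, where $\II$ denotes an indicator, and we may condition term by term. We apply \eqref{eq:wald} only to increments formed from post-change LLRs. The constant $C$ exists for these because $|\log X| \leq \log X+2/X$, and under $f_1$ the right side has mean at most $D+2$.

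\subsection{Lower Bound for All Stopping Rules}

The first lemma shows that a rule with a small false alarm probability must have a large mean.

\textbf{Lemma 1:} Every stopping rule satisfies $\PFA(\tau) \geq e^{-\mu\,\EE[\tau]}$. The same holds if each sensor has its own pair of densities, with K-L distance at most $D$.

\begin{proof}
We may assume $\EE[\tau]<\infty$. Given the change-points, the LLR of $I_k$ with respect to $\PP_\infty$ is
\begin{gather} \nonumber
Z_k \triangleq \sum_{i=1}^{k}\ \sum_{\ell:\,\Gamma_\ell \leq i}\log X_{i,\ell}.
\end{gather}
Changing measure conditionally on the change-points and then averaging gives $\EE[e^{-Z_k}\II(\tau=k)] \leq \PP_\infty(\tau=k)$. Also, $\EE[Z_k-Z_{k-1} \mid \mathcal{G}_{k-1}] \leq LD$, so $\EE[Z_\tau] \leq LD\,\EE[\tau]$ by \eqref{eq:wald}. By \eqref{eq:pfa} and Jensen's inequality,
\[
\PFA(\tau) \geq \EE\big[e^{-d\tau-Z_\tau}\big] \geq e^{-d\,\EE[\tau]-\EE[Z_\tau]} \geq e^{-\mu\,\EE[\tau]}. \qedhere
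\]
\end{proof}

\subsection{Upper Bounds for a Chart}

The next lemma shows that every chart attains the rate $\mu$.

\textbf{Lemma 2:} Every chart satisfies $\EE[\nu(\beta)] \leq (1+o(1))\,\beta/\mu$ as $\beta\to\infty$.

\begin{proof}
For $k \geq G$, let $Y_k \triangleq d+\sum_{\ell=1}^{L}\log X_{k,\ell}$. Given the change-points, these variables are independent, with a fixed common law of mean $\mu$. Take $n=L$ in \eqref{eq:rec} and keep only the terms $m=0$ and $m=L$. By \eqref{eq:a} and \eqref{eq:delta}, this gives $p_k^L \geq e^{Y_k}(\lambda^{L-1}+p_{k-1}^L)$, and hence
\begin{gather} \label{eq:walk}
p_k^L \geq \lambda^{L-1}e^{Y_G+\dots+Y_k}, \qquad k \geq G.
\end{gather}
Let $\beta>0$ and $b \triangleq \beta+(L-1)|\log\lambda|$. By \eqref{eq:walk}, $Y_G+\dots+Y_k<b$ whenever $G \leq k<\nu(\beta)$.

Choose $c>0$ so large that $\mu_c \triangleq \EE[\min\{Y_G,c\}]>0$, and let $N \triangleq \min\{\nu(\beta),T\}$ for an integer $T$. The possibly empty sum $\sum_{k=G}^{N}\min\{Y_k,c\}$ is at most $b+c$, because its last term is at most $c$ and the others add up to at most $b$. By \eqref{eq:wald}, its mean is $\mu_c\,\EE[(N-G+1)^+]$. Letting $T\to\infty$, we obtain
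\begin{gather} \nonumber
\EE[\nu(\beta)] \leq \EE[G]+\frac{b+c}{\mu_c}.
\end{gather}
Thus $\limsup_{\beta\to\infty}\EE[\nu(\beta)]/\beta \leq 1/\mu_c$, and $\mu_c\to\mu$ as $c\to\infty$.
\end{proof}

The last lemma controls false alarms.

\textbf{Lemma 3:} Every chart satisfies $\PFA(\nu(\beta)) \leq e^{-\beta}/\rho$.

\begin{proof}
Let $M_k \triangleq \rho\,e^{-dk}\sum_{n=0}^{L}p_k^n$. Since $\EE_\infty[\delta_k^n]=1$ and $\sum_n a_{m,n}=1$, the recursion \eqref{eq:rec} makes $M_k$ a nonnegative $\PP_\infty$-martingale with $M_0=1$. On $\{\nu(\beta)=k\}$ we have $M_k \geq \rho\,e^{\beta}e^{-dk}$. Optional stopping and \eqref{eq:pfa} give
\[
1 \geq \sum_{k \geq 1}\EE_\infty\big[M_k\,\II(\nu(\beta)=k)\big] \geq \rho\,e^{\beta}\,\PFA(\nu(\beta)). \qedhere
\]
\end{proof}

\section{Asymptotic Optimality} \label{sec:opt}

\subsection{Centralized Setting}

The three lemmas give the following result, whose part (c) is the theorem of \cite{Kurt17}.

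\textbf{Proposition 1:} Let $\rho\in(0,1)$, $\lambda\in(0,1]$, $D<\infty$, and $\beta=\log(1/(\rho\alpha))$ with $\alpha\in(0,1)$. The following hold for every pattern $\Pi$.

(a) Every $\tau\in\Lambda_\alpha$ satisfies $\ADD(\tau) \geq |\log\alpha|/\mu-1/\rho$.

(b) If $\tau$ is any of the rules $\nu_j(\beta)$, $\nu_{\mathrm u}(\beta)$, and $\nu_{\min}(\beta+\log L!)$, then $\tau\in\Lambda_\alpha$ and
\begin{gather} \nonumber
\inf_{\tau'\in\Lambda_\alpha}\ADD(\tau') \sim \ADD(\tau) \sim \EE[\tau] \sim \frac{|\log\alpha|}{LD+|\log(1-\rho)|}.
\end{gather}

(c) The relations \eqref{eq:goal1}--\eqref{eq:goal3} hold.

\begin{proof}
(a) We have $\ADD(\tau) \geq \EE[\tau]-1/\rho$, and $\EE[\tau] \geq |\log\alpha|/\mu$ by Lemma 1.

(b) Membership in $\Lambda_\alpha$ follows from Lemma 3, with a union bound over the $L!$ charts in the case of $\nu_{\min}$. By (a), Lemma 2, and $\nu_{\min} \leq \nu_1$,
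\begin{gather} \nonumber
\frac{|\log\alpha|}{\mu}-\frac{1}{\rho} \leq \inf_{\tau'\in\Lambda_\alpha}\ADD(\tau') \leq \ADD(\tau) \leq \EE[\tau] \leq \frac{|\log\alpha|}{\mu}(1+o(1)).
\end{gather}

(c) Part (b) with $L!\,\alpha$ in place of $\alpha$ gives $\EE[\nu_{\min}(\beta)] \sim |\log(L!\,\alpha)|/\mu \sim |\log\alpha|/\mu$. Together with part (b) for $\alpha$ itself, this yields all three relations.
\end{proof}

\textit{Remark 1:} The range $\rho\in(0,1]$ is printed in \cite[Proposition 5]{Kurt17}, but $\rho=1$ has to be excluded. At that value \eqref{eq:rec} divides by zero, and the rule $\tau=1$ has zero PFA and zero ADD, so the numerator in \eqref{eq:goal3} vanishes. The degenerate case $\lambda=0$, in which only one sensor ever changes, has to be excluded as well. There the proof of Lemma 1 works with $D+d$ in place of $\mu$, and together with Lemma 3 this contradicts \eqref{eq:goal2} whenever $L \geq 2$ and $D>0$.

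\textit{Remark 2:} The law of the change-points was used only through $\PP(\Gamma>k)=(1-\rho)^k$ and $\EE[G]<\infty$. Proposition 1 therefore remains true if the pattern is random, if the gaps have any joint law with finite means, or if the charts are run with an incorrect $\lambda\in(0,1]$. Kurt and Wang suspected from their simulations that \eqref{eq:cond} is stronger than necessary, and Proposition 1 confirms this.

\subsection{Decentralized Setting}

Now each sensor reports its likelihood ratio through a monotone quantizer with $U$ levels and constant thresholds, and the stopping rule sees only these messages. A policy consists of the $L$ quantizers and the stopping rule. As in \cite{Kurt17}, let $\pmb{\varphi}^*$ be thresholds that maximize the K-L distance between the post- and pre-change pmfs of a message, and let $D^*$ be the maximum. The decentralized tests use $\pmb{\varphi}^*$ at all sensors and replace $f_0,f_1$ by these pmfs. The following result contains \cite[Corollary 1]{Kurt17}.

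\textbf{Corollary 1:} Let $\rho\in(0,1)$, $\lambda\in(0,1]$, $D^*<\infty$, and $\beta=\log(1/(\rho\alpha))$. Then
\begin{gather} \nonumber
\inf\ADD(\tau) \sim \EE[\nu_{\min}(\beta)] \sim \frac{|\log\alpha|}{LD^*+|\log(1-\rho)|},
\end{gather}
where the infimum is over all policies with $\PFA(\tau) \leq \alpha$. The decentralized tests $\nu_{\mathrm u}(\beta)$ and $\nu_{\min}(\beta+\log L!)$ meet this constraint and attain the infimum to first order.

\begin{proof}
Under any policy, the messages follow the model of Sec.~\ref{sec:model}, with sensor-dependent pmfs whose K-L distances are at most $D^*$. By Lemma 1, every policy meeting the constraint has $\ADD(\tau) \geq |\log\alpha|/(LD^*+d)-1/\rho$. The remaining claims follow from Proposition 1 applied to the messages produced by $\pmb{\varphi}^*$.
\end{proof}

\subsection{Threshold of the Multichart Test}

In the proof of \cite[Proposition 5]{Kurt17}, the rule $\nu_{\min}(\beta)$ is placed in $\Lambda_\alpha$ on the ground that it equals one of the rules $\nu_j(\beta)\in\Lambda_\alpha$. Since the minimizing index depends on the data, this reasoning gives only $\PFA(\nu_{\min}(\beta)) \leq L!\,\alpha$. The relations \eqref{eq:goal1}--\eqref{eq:goal3} are unaffected, as shown above. However, the next proposition shows that some increase of the threshold, such as the one in Proposition 1-(b), is needed in general to meet the constraint.

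\textbf{Proposition 2:} Let $L=4$, $\rho=1/2$, $\lambda=1/9$, and let $f_0$ and $f_1$ be uniform on $[0,4]$ and $[0,1]$, respectively. Then \eqref{eq:cond} holds, but for $\beta=\log(1/(\rho\alpha))$,
\begin{gather} \nonumber
\limsup_{\alpha\to0}\frac{\PFA(\nu_{\min}(\beta))}{\alpha} \geq \frac{511}{648\log 2}>1.13.
\end{gather}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\section{Concluding Remarks} \label{sec:conc}

We have derived the asymptotic optimality of the multichart test from Jensen's inequality, Wald's identity, and optional stopping. The argument requires only a finite K-L distance and also covers the uniform-prior test. It shows that a single chart with an arbitrary, possibly wrong, pattern is already first-order optimal. Any gain from running all $L!$ charts therefore lies in lower-order terms, which we have not determined.

\appendix[Proof of Proposition 2]

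\begin{proof}
Here $X_{k,\ell}\in\{0,4\}$, and the value $0$ has probability $3/4$ before the change and probability $0$ after it. Thus $D=\log4>\log(19/6)$, which is \eqref{eq:cond}, and $\mu=\log512$.

Let $V_{k,j} \triangleq \rho\sum_{n=0}^{L}p_{k,j}^n$, where $p_{k,j}^n$ are the statistics of the chart $\nu_j$, and define
\begin{gather} \nonumber
W_k \triangleq \log\max_j V_{k,j}, \qquad \sigma(x) \triangleq \inf\{k \geq 1: W_k \geq x\}, \quad x>0.
\end{gather}
Then $\nu_{\min}(\beta)=\sigma(x)$ for $e^x=1+1/\alpha$. We have $W_0=0$. Since $\delta_{k,j}^n \leq 4^4$, \eqref{eq:a} and \eqref{eq:rec} give $W_k-W_{k-1} \leq \mu$. Let $\PP_j$ be the law of the model with pattern $\Pi_j$. By \eqref{eq:walk}, $W_k\to\infty$ almost surely under $\PP_j$.

Because the geometric laws are memoryless, the number of sensors that have changed by time $k$ is a Markov chain with transition probabilities $a_{m,n}$. Expanding \eqref{eq:rec} gives
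\begin{gather} \nonumber
e^{-dk}V_{k,j}=\sum_{0=s_0 \leq s_1 \leq \dots \leq s_k \leq L}\ \prod_{i=1}^{k}a_{s_{i-1},s_i}\,\delta_{i,j}^{s_i},
\end{gather}
so this positive quantity is the likelihood ratio of $I_k$ under $\PP_j$ with respect to $\PP_\infty$.

For each sensor $\ell$, consider the last time $i \leq k$ with $X_{i,\ell}=0$, taken to be $0$ if there is none. Let $A_{k,j}$ be the event that these four times increase strictly along $\Pi_j$. For fixed $k$, the $24$ events $A_{k,j}$ are disjoint and determined by $I_k$. Changing measure from $\PP_\infty$ to $\PP_j$ on $A_{k,j}$ in \eqref{eq:pfa}, and using $V_{k,j} \leq e^{W_k}$, we obtain
\begin{gather} \label{eq:split}
e^x\,\PFA(\sigma(x)) \geq \sum_{j=1}^{24}\EE_j\big[e^{x-W_{\sigma(x)}}\,\II(A_{\sigma(x),j})\big].
\end{gather}

Under $\PP_j$, let $B$ be the event that all three gaps are positive and that each of the last three sensors in $\Pi_j$ has likelihood ratio $0$ at the instant just before its change-point. Then $\PP_j(B)=(\frac89\cdot\frac34)^3=\frac{8}{27}$. On $B$, the event $A_{k,j}$ occurs for all $k \geq G$. Since $\sigma(x) \geq x/\mu$, the indicator in \eqref{eq:split} equals one on $B$ for all $x \geq \mu G$.

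It remains to average over $x$. The successive record values of $W_k$ divide $(0,\infty)$ into intervals $(w-g,w]$ with $0<g \leq \mu$, and $W_{\sigma(x)}=w$ on such an interval. By concavity,
\begin{gather} \nonumber
\int_{w-g}^{w}e^{x-w}\,dx=1-e^{-g} \geq \kappa g, \qquad \kappa \triangleq \frac{1-e^{-\mu}}{\mu}.
\end{gather}
Hence, on $B$, the average over $x\in(0,t]$ of the random variable in the $j$th term of \eqref{eq:split} has lower limit at least $\kappa$ as $t\to\infty$. Fubini's theorem and Fatou's lemma give
\begin{gather} \nonumber
\limsup_{x\to\infty}e^x\,\PFA(\sigma(x)) \geq \liminf_{t\to\infty}\frac1t\int_0^te^x\,\PFA(\sigma(x))\,dx \geq 24\cdot\frac{8}{27}\,\kappa=\frac{511}{648\log2}.
\end{gather}
The claim follows because $e^x\sim1/\alpha$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Shiryaev63}
A.~N. Shiryaev, ``On optimum methods in quickest detection problems,'' \emph{Theory Probab. Appl.}, vol.~8, no.~1, pp.~22--46, 1963.

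\bibitem{Lai98}
T.~L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~7, pp.~2917--2929, 1998.

\bibitem{TV05}
A.~G. Tartakovsky and V.~V. Veeravalli, ``General asymptotic Bayesian theory of quickest change detection,'' \emph{Theory Probab. Appl.}, vol.~49, no.~3, pp.~458--497, 2005.

\bibitem{Tartakovsky17}
A.~G. Tartakovsky, ``On asymptotic optimality in sequential changepoint detection: Non-iid case,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~6, pp.~3433--3450, 2017, arXiv:1510.03827.

\bibitem{Dayanik13}
S.~Dayanik and K.~Yamazaki, ``Asymptotic theory of sequential detection and identification in the hidden Markov models,'' arXiv:1312.3352, 2013.

\bibitem{Halme21}
T.~Halme, E.~Nitzan, and V.~Koivunen, ``Bayesian quickest detection of propagating spatial events,'' arXiv:2104.04335, 2021.

\bibitem{Raghavan10}
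V.~Raghavan and V.~V. Veeravalli, ``Quickest change detection of a Markov process across a sensor array,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~4, pp.~1961--1981, 2010, arXiv:0812.3742.

\bibitem{Kurt17}
M.~N. Kurt and X.~Wang, ``Multi-sensor sequential change detection with unknown change propagation pattern,'' arXiv:1708.04722, 2017.

\bibitem{Wald47}
A.~Wald, \emph{Sequential Analysis}. New York: Wiley, 1947.

\bibitem{Lo26}
Y.-F. Lo and M.~R. Bloch, ``Covert Bayesian quickest change detection,'' arXiv:2605.16140, 2026.

\bibitem{Gut09}
A.~Gut, \emph{Stopped Random Walks: Limit Theorems and Applications}, 2nd~ed. New York: Springer, 2009.

\end{thebibliography}

\end{document}
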